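\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CG}{\mathsf{CG}}
\newcommand{\MM}{\mathsf{MINMAX}}
\newcommand{\LOC}{\mathsf{LOCATE}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Evaluating Any Min--Max Tree with a Linear Number of Noisy Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that every comparison among $K$ numbers is flipped independently with a known probability $p<1/2$. \citet{zhu23} showed that finding the maximum with error probability $\delta<0.49$ takes $\Theta\big(K/(1-H(p))+K\log(1/\delta)/D_{\mathsf{KL}}(p\|1-p)\big)$ comparisons in expectation. We prove that this many comparisons suffice, even as a fixed budget, to evaluate any tree of min and max gates with $K$ leaves, whatever its shape and depth. This follows from a bound for the min--max extension of every monotone Boolean function, stated in terms of a monotone certificate game. For fixed $p$ and $\delta=1/3$, we deduce that the hardest min--max formula with $K$ variables and at most $L$ leaves, $K\le L\le K^2$, takes $\Theta(K\log(2L/K))$ comparisons. In the same regime, comparisons can be strictly harder than bits: a monotone function that needs $\cO(K)$ noisy bit queries can have an extension that needs $\Theta(K\log\log K)$ noisy comparisons. For variable length, we give upper bounds for all Boolean functions and all min--max trees whose leading constants, for fixed $p$ and $\delta\to0$, are attained by threshold functions and by the maximum. The algorithms are randomized, and only their number of queries is bounded.
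\end{abstract}

\section{Introduction}

In the model of \citet{feige94}, an algorithm receives every answer through a binary symmetric channel $\mathsf{BSC}(p)$ and must be correct with probability at least $1-\delta$. A noiseless algorithm with $K$ queries can always be protected by repeating each query about $\log K$ times. Two basic problems avoid this overhead:
\begin{itemize}
\item $\mathsf{OR}$ of $K$ bits, when the bits are queried;
\item $\mathsf{MAX}$ of $K$ numbers, when pairs are compared.
\end{itemize}
To state their complexity, write $D=D_{\mathsf{KL}}(p\|1-p)$ and, for $a\ge1$,
\[
B_\delta(a)=\frac{K}{1-H(p)}+\frac{K\log(a/\delta)}{D}.
\]
Repetition costs $\cO(B_\delta(K))$. \citet{zhu23} proved that $\mathsf{OR}$ and $\mathsf{MAX}$ both cost $\Theta(B_\delta(1))$ in expectation, and asked for matching bounds under a fixed budget.

The maximum is what $\mathsf{OR}$ becomes when bits are replaced by numbers, and every nonconstant monotone $f:\{0,1\}^K\to\{0,1\}$ has such an extension:
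\begin{equation}\label{eq:ext}
\hat f(X_1,\dots,X_K)=\max_{S:\,f(\one_S)=1}\ \min_{i\in S}X_i .
\end{equation}
Threshold functions become order statistics. An AND--OR tree becomes a \emph{min--max tree}, whose value is that of a two-player game with payoffs $X_i$ at the leaves. Such a tree can be evaluated with $K-1$ noiseless comparisons. With noise it is more delicate than a tournament, because a mistake in a losing subtree can produce a false winner that survives every later comparison. This raises two questions:
\begin{itemize}
\item Can every min--max tree be evaluated at the cost of $\mathsf{MAX}$?
\item Does computing $\hat f$ from noisy comparisons always cost about as much as computing $f$ from noisy bits, apart from a term linear in $K$?
\end{itemize}

The answer to the first question is yes, for all $K$, $p$ and $\delta$ and with a fixed budget. The answer to the second is no. What does carry over from bits to comparisons is a noise-free parameter of $f$, its monotone certificate game complexity $\CG^+(f)$, which is at most the size of any monotone formula for $f$. Our main result, Theorem~\ref{thm:main}, computes $\hat f$ with
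\[
\cO\big(B_\delta(1+\CG^+(f)/K)\big)
\]
comparisons. Table~\ref{tab} lists the consequences.

\begin{table}[!htbp]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
\multicolumn{3}{|c|}{\textbf{Fixed Length, Adaptive Sampling}}\\\hline
Class & Upper bound, every member & Lower bound, some member\\\hline
Min--max trees & $\cO(B_\delta(1))$ (Cor.~\ref{cor}) & $\Omega(B_\delta(1))$ \citep{zhu23}\\
Min--max formulas, $K\le L\le K^2$ & $\cO(B_\delta(L/K))$ (Cor.~\ref{cor}) & $\Omega(K\log(2L/K))^\dagger$ (Thm~\ref{thm:lower})\\
$\hat f$ with $f$ monotone & $\cO(B_\delta(1+\CG^+(f)/K))$ (Thm~\ref{thm:main}) & tight$^\dagger$ on the examples of Thm~\ref{thm:lower}\\\hline
\multicolumn{3}{|c|}{\textbf{Variable Length, Adaptive Sampling}}\\\hline
Boolean $g$, from bits & $\frac KD\big(\log_+\frac{\CG(g)}{K\delta}+5\big)+\frac K{1-2p}$ (Thm~\ref{thm:bits}) & same leading term$^\ddagger$ \citep{glx25}\\
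Min--max trees & $(1+o(1))\frac KD\log\frac1\delta\ ^\ddagger$ (Thm~\ref{thm:var}) & same leading term$^\ddagger$ \citep{zhu24}\\\hline
\end{tabular}
\caption{Query complexity bounds for $\delta<0.49$. $\dagger$: $p$ fixed and $\delta=1/3$. $\ddagger$: $p$ fixed, $K\to\infty$ and $\delta\to0$.}
\label{tab}
\end{table}

The natural way to compute $\hat f$ is a binary search for its value, with one evaluation of $f$ per step. There are two obstacles. The search has $\log K$ steps, each of which may cost order $K$. Also, a union bound over the steps would require a confidence level that grows with $K$. We remove both with one device. Each element gets a score that measures how much the surviving hypotheses disagree about its role, and the score is carried through the entire search. A product of the scores bounds the number of queries in all steps together. Their sum bounds the probability of a wrong turn in all steps together.

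\subsection{Related Work}

\paragraph{Noisy Boolean functions}
\citet{feige94} obtained linear bounds for $\mathsf{OR}$ and for formulas of bounded depth. \citet{kk94} treated $k$-CNF and $k$-DNF formulas, and \citet{bgkw20} noted a linear bound for the odd-max-bit function. Leading constants were found for $\mathsf{OR}$ by \citet{zhu24} and for thresholds by \citet{wang24} and \citet{glx25}. For fixed $p$, these three upper bounds are cases of Theorem~\ref{thm:bits}. Our lower bounds use the general theorem of \citet{glx26}.

\paragraph{Noisy comparisons and game trees}
The closest results are those for $\mathsf{MAX}$ \citep{feige94,zhu23,zhu24} and for selection \citep{feige94}. For min--max trees of arbitrary shape, we know of no earlier bound below that of repetition. \citet{sw86} studied noiseless randomized evaluation, which is sublinear for some trees. \citet{cgy08} reduced min--max trees to AND--OR trees by binary search in the quantum model, losing a factor $\log K$.

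\paragraph{Certificate games}
The game used here is a version without communication of the game of \citet{kw90}. It was defined by \citet{cglms23}, who related it to noiseless query complexity, building on \citet{jain20}. Its bound by formula size is essentially due to \citet{lls06}. Searching by posterior weights goes back to \citet{bz74}. Our scores are Bhattacharyya-type quantities, and the related Hellinger distance has been used to study noisy oracles by \citet{bb20}.

\subsection{Problem Definition and Preliminaries}

Throughout, $p\in(0,1/2)$ is known and $\delta\in(0,1/2)$. Logarithms are natural, $\log_+=\max(\log,0)$, the binary entropy $H$ is in bits, and $D=(1-2p)\log\frac{1-p}p$. Implied constants are absolute unless $p$ is said to be fixed.

In the problem $\MM_f$, the monotone nonconstant function $f$ is known and the distinct numbers $X_1,\dots,X_K$ are not. A query $(i,j)$ returns $\one\{X_i>X_j\}$, flipped independently with probability $p$. The goal is the index $i^*$ with $X_{i^*}=\hat f(X)$. By \eqref{eq:ext},
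\begin{equation}\label{eq:level}
\hat f(X)\ge t\iff f\big((\one\{X_i\ge t\})_{i\in[K]}\big)=1,
\end{equation}
and $\hat f$ commutes with any nondecreasing map applied to all coordinates. A min--max formula is a tree of min and max gates whose leaves are labeled by variables. In a min--max tree, each variable labels one leaf.

Algorithms are adaptive and randomized, and must err with probability at most $\delta$ on every input. A \emph{fixed-length} bound holds for every execution. A \emph{variable-length} bound holds for the expected number of queries on every input.

For a nonconstant Boolean function $g$, the certificate game complexity $\CG(g)$ is the least $\Gamma$ for which there are probability vectors $\pi_x$ on $[K]$, one per input, such that
\[
\sum_{i:\,x_i\ne y_i}\pi_x(i)\pi_y(i)\ge1/\Gamma\qquad\text{whenever }g(x)\ne g(y).
\]
For monotone $f$, we define $\CG^+(f)$ by adding a requirement: $\pi_x$ is supported on the ones of $x$ if $f(x)=1$, and on the zeros of $x$ if $f(x)=0$. Lemma~\ref{lem:cg} bounds both quantities.

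\section{Computing the $\LOC$ function}

We begin with a discrete problem that contains the main difficulty. Let $m=2^S\ge2$. The input is a vector of levels $c\in\{0,1,\dots,m+1\}^K$, and the goal is to find $h(c)=\hat f(c)$. It is promised that $h(c)\in[m]$ and that each level in $[m]$ is taken by at most $q$ coordinates. A query $(i,t)$ with $t\in[m+1]$ returns $\one\{c_i\ge t\}$, flipped independently with a known probability $\eta$. We call this problem $\LOC$.

\begin{theorem}\label{thm:locate}
Let $f$ be monotone and nonconstant, $\Gamma=\CG^+(f)$ and $0<\eta\le2^{-16}$. Then $\LOC$ can be solved with error probability at most $\delta$ and fixed length $\cO((K+mq)R)$, where
\[
R=1+\frac{\log((1+\Gamma/K)/\delta)}{\log(1/\eta)}.
\]
\end{theorem}

\begin{proof}
There are finitely many inputs and finitely many decision trees of a given depth. By the minimax principle \citep{yao77}, it suffices to fix a prior $\mu$ on the promised inputs and give a deterministic algorithm with average error at most $\delta$.

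\emph{Step 1: the scores.}
Fix optimal vectors $\pi$ for $\CG^+(f)$. For an input $c$, let $u_c$ be the vector assigned to $(\one\{c_i\ge h(c)\})_i$, and let $w_c$ be the vector assigned to $(\one\{c_i\ge h(c)+1\})_i$. By \eqref{eq:level}, $f$ is $1$ at the first point and $0$ at the second. Hence, for all inputs $c,c'$,
\begin{equation}\label{eq:uw}
u_c(i)>0\Rightarrow c_i\ge h(c),\qquad w_c(i)>0\Rightarrow c_i\le h(c),\qquad \langle u_c,w_{c'}\rangle\ge1/\Gamma .
\end{equation}

The algorithm has stages $s=0,\dots,S-1$. In stage $s$ it holds a window $I=[a,b)$ of $m2^{-s}$ levels, with halves $I^-=[a,t)$ and $I^+=[t,b)$. At a node of its execution tree, let $\nu(c)$ be the joint probability that the input is $c$ and the node is reached. Define
\[
M^\pm=\sum_{c:\,h(c)\in I^\pm}\nu(c),\qquad
U_i^\pm=\sum_{c:\,h(c)\in I^\pm}\nu(c)u_c(i),\qquad
W_i^\pm=\sum_{c:\,h(c)\in I^\pm}\nu(c)w_c(i).
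\]
Let $M$, $U_i$, $W_i$ be the sums over the two halves. Thus $M$ is the probability of reaching the node with $h(c)$ still in the window. The two scores of coordinate $i$ are
\[
Z_i=\sqrt{U_iW_i},\qquad V_i=\sqrt{U_i^+W_i^-}\le Z_i .
\]
The Cauchy--Schwarz inequality and \eqref{eq:uw} give
\begin{equation}\label{eq:basic}
\sum_iZ_i\le M,\qquad M^+M^-\le\Gamma\sum_iV_i^2 .
\end{equation}

A \emph{probe} of $i$ consists of the three queries $(i,a)$, $(i,t)$, $(i,b)$. Set
\[
\rho=2\sqrt\eta,\qquad\tau=\frac\delta{18\Gamma},\qquad\theta=\rho\tau,
\]
and let $J$ be the least positive integer with $\rho^J\le K\theta$. Since $8\rho\le\eta^{1/4}$ and $1/(K\theta)=9\Gamma/(K\delta\sqrt\eta)$, we have $J=\cO(R)$. The budget is $T=\lceil C(K+mq)R\rceil$ probes, for a large absolute constant $C$. Algorithm~\ref{alg} gives the procedure.

\begin{algorithm}[!htbp]
\caption{Binary search with shared scores, for a prior $\mu$}\label{alg}
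\begin{algorithmic}[1]
\State Set $I=[1,m+1)$.
\For{$s=0,\dots,S-1$}
\State Set $k_i=0$ for all $i$.
\While{some $i$ satisfies (A) $k_i<J+s$ and $Z_i>\tau M$, or (B) $k_i\ge J+s$ and $V_i>\tau M$}
\State Probe the least such $i$ and increase $k_i$ by one.
\State If $T$ probes have been made in total, halt with an arbitrary output.
\EndWhile
\State Replace $I$ by $I^+$ if $M^+\ge M^-$, and by $I^-$ otherwise.
\EndFor
\State Return the only level in $I$.
\end{algorithmic}
\end{algorithm}

The algorithm can fail in two ways: it discards the half containing $h(c)$, or it exhausts its budget with $h(c)$ still in the window.

\emph{Step 2: the effect of a probe.}
A superscript $o$ denotes a value after the outcome $o\in\{0,1\}^3$ of a probe. We have $\sum_o\nu^o(c)=\nu(c)$. So $\sum_oM^o=M$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:sub}
\sum_oZ_j^o\le Z_j,\qquad\sum_oV_j^o\le V_j\qquad\text{for every }j.
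\end{equation}
Call an outcome \emph{inside} if the answer at $a$ is $1$ and the answer at $b$ is $0$, and \emph{outside} otherwise. For the probed coordinate $i$,
\begin{equation}\label{eq:contract}
\sum_oV_i^o\le\rho V_i,\qquad\sum_{o\text{ outside}}Z_i^o\le\rho Z_i .
\end{equation}
For the first inequality, \eqref{eq:uw} shows that inputs contributing to $U_i^+$ have $c_i\ge t$, and those contributing to $W_i^-$ have $c_i<t$. Group the outcomes by the answer at $t$. By Cauchy--Schwarz, each group contributes at most $\sqrt{\eta(1-\eta)}\,V_i$.

For the second, inputs contributing to $U_i$ have $c_i\ge a$. The outcomes with answer $0$ at $a$ therefore carry a fraction $\eta$ of $U_i$, and contribute at most $\sqrt\eta\,Z_i$. Inputs contributing to $W_i$ have $c_i<b$, so the same bound holds for the outcomes with answer $1$ at $b$.

In stage $s$, put $Y_i=\rho^{\max(J+s-k_i,\,0)}V_i$. By \eqref{eq:basic}, \eqref{eq:sub} and \eqref{eq:contract},
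\begin{equation}\label{eq:Y}
\sum_oY_j^o\le Y_j\ \text{ for every probe and every }j,\qquad
\sum_jY_j\le\rho^{J+s}M\ \text{ at the start of stage }s.
\end{equation}

\emph{Step 3: the probability of a wrong turn.}
Consider a node at which a stage ends, and let $Z_i'\le Z_i$ be the score after the window is halved. Whichever half is kept, $Z_i^2-Z_i'^2\ge U_i^+W_i^-=V_i^2$. Neither (A) nor (B) holds at this node, so
\[
V_i^2\le\begin{cases}2\tau M(Z_i-Z_i')&\text{if }k_i<J+s,\\ \tau MY_i&\text{if }k_i\ge J+s.\end{cases}
\]
By \eqref{eq:basic}, the probability of discarding $h(c)$ at this node is
\[
\min(M^+,M^-)\le\frac{2M^+M^-}M\le2\Gamma\tau\Big(2\sum_i(Z_i-Z_i')+\sum_iY_i\Big).
\]
Now sum over all nodes at which a stage ends. The quantity $\sum_iZ_i$ is nonnegative and at most $1$ at the root. By \eqref{eq:sub}, its total over the children of a probe is at most its value at the parent. Its drops at all halvings therefore add up to at most $1$. By \eqref{eq:Y}, the terms $\sum_iY_i$ from stage $s$ add up to at most $\rho^{J+s}$, and $\sum_s\rho^{J+s}\le1$. So the probability of ever discarding $h(c)$ is at most $6\Gamma\tau=\delta/3$, regardless of the number of stages.

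\emph{Step 4: the number of probes.}
Consider the potential
\[
\Phi=\prod_{i=1}^K\big[(\theta M+Z_i)(\theta M+Y_i)\big]^{1/(2K)}\ \ge\ \theta M .
\]
Call a probe \emph{idle} if it is made under rule (A) and its outcome is inside. Give an outcome the weight $\omega_o=1/2$ if it makes the probe idle, and $\omega_o=1/(4\rho)$ otherwise. Under rule (A) we have $\theta M<\rho Z_i$, so
\[
\sum_o\omega_o(\theta M^o+Z_i^o)\le\frac{\theta M+\rho Z_i}{4\rho}+\frac{\theta M+Z_i}2\le\theta M+Z_i .
\]
Under rule (B) we have $Y_i=V_i$ and $\theta M<\rho Y_i$, so
\[
\sum_o\omega_o(\theta M^o+Y_i^o)\le\frac{\theta M+\rho Y_i}{4\rho}\le\theta M+Y_i .
\]
For each of the other $2K-1$ factors of $\Phi$, the unweighted sum over outcomes is at most the current value. H\"older's inequality with $2K$ equal exponents gives
\begin{equation}\label{eq:holder}
\sum_o\omega_o^{1/(2K)}\Phi^o\le\Phi .
\end{equation}

When stage $s$ starts, the AM--GM inequality, \eqref{eq:Y} and the choice of $J$ give
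\[
\prod_i(\theta M+Y_i)^{1/K}\le\theta M(1+\rho^s).
\]
Halving does not increase $M$ or any $Z_i$. So entering stage $s\ge1$ multiplies $\Phi$ by at most $\sqrt{1+\rho^s}$. At the root, $\Phi\le\sqrt{(1+\rho^0)\,\theta(\theta+1/K)}$. Also $\prod_{s\ge0}\sqrt{1+\rho^s}\le e$. Iterating \eqref{eq:holder} over the tree, we obtain
\[
\sum_v\Big(\prod\omega\Big)^{1/(2K)}M(v)\le e\sqrt{1+1/(K\theta)},
\]
where $v$ ranges over the nodes just after the $T$-th probe and the product is along the path to $v$. If at most $T/2$ probes on the path are idle, then $\prod\omega\ge(8\rho)^{-T/2}\ge\eta^{-T/8}$. The probability of reaching such a node with $h(c)\in I$ is thus at most
\[
e\sqrt{1+1/(K\theta)}\ \eta^{T/(16K)}\le\delta/3
\]
for $C$ large enough.

It remains to treat paths with more than $T/2$ idle probes. In an idle probe of $i$, either $c_i\in I$ or some answer was flipped. By the promise, the number of probes under rule (A) with $c_i\in I$ is at most
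\[
\sum_s(J+s)\,qm2^{-s}\le4Jqm\le T/4.
\]
So at least $T/4$ probes contain a flip. This has probability at most $2^T(3\eta)^{T/4}\le\eta^{T/8}\le\delta/3$. The three failure bounds add up to $\delta$, and at most $3T$ queries are made.
\end{proof}

\begin{remark}
The support requirement in $\CG^+$ lets the same pair $(u_c,w_c)$ serve at every threshold of the search. This is why $Z_i$ can be carried from one stage to the next.
\end{remark}

\section{Computing the $\MM$ function}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:main}
For every nonconstant monotone $f:\{0,1\}^K\to\{0,1\}$ and all $p,\delta\in(0,1/2)$, the problem $\MM_f$ can be solved with error probability at most $\delta$ and fixed length
\[
\cO\left(\frac K{1-H(p)}+\frac{K}{D_{\mathsf{KL}}(p\|1-p)}\log\frac{1+\CG^+(f)/K}\delta\right).
\]
The same bound holds for computing $f$ from noisy bit queries.
\end{theorem}

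The proof, in Appendix~\ref{app:main}, calls Theorem~\ref{thm:locate} twice. The first call places the answer between two nearby pivots from a sorted random sample. The second identifies it among the elements found between those pivots. Lemma~\ref{lem:cg} turns the theorem into the following bounds.

\begin{corollary}\label{cor}
For all $p,\delta\in(0,1/2)$, the following fixed numbers of comparisons suffice:
\begin{enumerate}
\item $\cO(B_\delta(1))$ for any min--max tree with $K$ leaves;
\item $\cO(B_\delta(L/K))$ for any min--max formula on $K$ variables with at most $L$ leaves, where $L\ge K$;
\item $\cO(B_\delta(k))$ for $\max_{S\in\mathcal F}\min_{i\in S}X_i$, where $\mathcal F$ is any nonempty family of nonempty subsets of $[K]$ of size at most $k$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $K\ge2$ and $\delta<0.49$, the first bound matches the lower bound of \citet{zhu23} for $\mathsf{MAX}$ in all three parameters. So $\mathsf{MAX}$ is a hardest min--max tree, up to an absolute constant. This covers the regime $p,\delta\to0$ that they left open for $\mathsf{OR}$ and $\mathsf{MAX}$. For these two functions alone, it would be enough to run the tournament of \citet{feige94} with the repetition counts of Lemma~\ref{lem:rep}. The third bound extends the known bound for selecting the $k$-th largest element to all bottleneck problems with solutions of size at most $k$.
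\end{remark}

\subsection{Lower Bounds}

The logarithm in Theorem~\ref{thm:main} is needed, and it can be needed even when $f$ itself is easy. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $p\in(0,1/2)$, let $\delta=1/3$, and let $K$ be sufficiently large. The following hold for both fixed and variable length.
\begin{enumerate}
\item For $K\le L\le K^2$, the largest complexity of a min--max formula on $K$ variables with at most $L$ leaves is $\Theta(K\log(2L/K))$.
\item There is a monotone $f$ on $K$ variables that can be computed with $\cO(K)$ noisy bit queries, while $\MM_f$ has complexity $\Theta(K\log\log K)$.
\end{enumerate}
\end{theorem}

\section{Leading Constants for Variable Length}

When only the expected number of queries is restricted, a sum of logarithms of scores gives an explicit bound for every Boolean function, monotone or not. Both results of this section are proved in Appendix~\ref{app:var}.

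\begin{theorem}\label{thm:bits}
Every nonconstant $g:\{0,1\}^K\to\{0,1\}$ can be computed from noisy bit queries with error probability at most $\delta$ and expected length at most
\[
\frac KD\left(\log_+\frac{\CG(g)}{K\delta}+5\right)+\frac K{1-2p}.
\]
\end{theorem}

\begin{theorem}\label{thm:var}
For every nonconstant monotone $f$, the problem $\MM_f$ can be solved with error probability at most $\delta$ and expected length at most
\[
\frac{K\log(1/\delta)}D+\cO\left(\frac K{1-H(p)}+\frac KD\Big(\log\Big(1+\frac{\CG^+(f)}K\Big)+\log\log\frac9\delta\Big)\right).
\]
\end{theorem}

\begin{remark}
Let $p$ be fixed, $K\to\infty$ and $\delta\to0$. The $k$-threshold function has $\CG\le kK$, so Theorem~\ref{thm:bits} gives $(1+o(1))K\log(k/\delta)/D$. This is optimal for every $k\le(K+1)/2$ \citep[Theorem 1.3]{glx25}. For min--max trees, Theorem~\ref{thm:var} gives $(1+o(1))K\log(1/\delta)/D$, which is optimal for $\mathsf{MAX}$ \citep{zhu24}.
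\end{remark}

\section{Conclusions and Future Work}

The two-term bound known for $\mathsf{MAX}$ holds for every min--max tree. For other monotone functions, the extra cost is bounded through $\CG^+(f)/K$. Our algorithms come from a minimax argument, and we do not know whether the linear bound for trees can be reached in polynomial time. The lower bounds concern the hardest member of each class, so the complexity of an individual tree remains to be determined. It is also open how far the gap between bits and comparisons in Theorem~\ref{thm:lower} can be widened.

\appendices

\section{Useful Lemmas}

\begin{lemma}[Repetition]\label{lem:rep}
We have $1-H(p)\le(1-2p)^2\le D/2$. For odd $n$, the majority of $n$ answers to a query is wrong with probability at most $e^{-nD/4}$. Hence error $\alpha$ costs at most $2+4\log(1/\alpha)/D$ repetitions.
\end{lemma}

\begin{proof}
With $\epsilon=1-2p$, the Chernoff bound for the majority is $(1-\epsilon^2)^{n/2}$. The claims follow by comparing the series
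\[
1-H(p)=\sum_{k\ge1}\frac{\epsilon^{2k}}{2k(2k-1)\log2},\qquad
D=\sum_{k\ge1}\frac{2\epsilon^{2k}}{2k-1},\qquad
-\frac12\log(1-\epsilon^2)=\sum_{k\ge1}\frac{\epsilon^{2k}}{2k},
\]
where the coefficients of the first series sum to $1$.
\end{proof}

\begin{lemma}[Strategies; cf.\ \citealp{lls06,cglms23}]\label{lem:cg}
Let $f$ be nonconstant. If $f$ has an AND--OR formula with $L$ leaves labeled by literals, then $\CG(f)\le L$. If no literal is negated, then $\CG^+(f)\le L$. If $f$ is monotone and its minimal $1$-inputs have at most $k$ ones, then $\CG(f)\le\CG^+(f)\le kK$.
\end{lemma}

\begin{proof}
By induction on the formula, we give each $1$-input a probability vector $u$ on its true leaves, and each $0$-input a probability vector $w$ on its false leaves, with $\langle u,w\rangle\ge1/L$. This is clear for a single leaf. At an OR of subformulas with $L_j$ leaves, a $1$-input uses the vector $u_j$ of one true subformula, and a $0$-input uses $\sum_j(L_j/L)w_j$. The inner product is at least $(L_j/L)/L_j=1/L$. AND gates are symmetric. Finally, map each leaf to its variable. A leaf that is true under $x$ and false under $y$ has $x_i\ne y_i$, and $x_i=1$ if it is not negated.

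For the last claim, a $1$-input uses the uniform vector on the ones of a minimal $1$-input below it. A $0$-input uses the uniform vector on its zeros. The two supports intersect.
\end{proof}

\begin{lemma}[Special case of {\citealp[Theorem 2]{glx26}}]\label{lem:glx}
Fix $p\in(0,1/2)$. Let $g$ be a Boolean function that is constant on each of two nonempty sets $A,A'$, with different values. Suppose that each point of $A$ has exactly $d$ Hamming neighbors in $A'$, and each point of $A'$ has exactly $d'$ in $A$, where $d\ge d'\ge1$. Then computing $g$ with error $1/3$ requires $\Omega(d\log(1+d'))$ noisy bit queries in expectation on some input.
\end{lemma}

\begin{lemma}[Simulation]\label{lem:sim}
Fix $p\in(0,1/2)$. For any Boolean function $\psi$ of two input bits, a $\mathsf{BSC}(p)$ observation of $\psi$ can be generated exactly from $\cO(1)$ noisy bit queries.
\end{lemma}

\begin{proof}
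By majority votes, observe each bit with a small known error $\alpha$. Replace each observation $o$ by the unbiased estimate $(o-\alpha)/(1-2\alpha)$. Let $\xi$ be the multilinear extension of $\psi$, evaluated at these two independent estimates. Then $\mathbb E\xi=\psi$, and $\xi$ is within $\cO(\alpha)$ of $[0,1]$. For $\alpha$ small enough in terms of $p$, the number $p+(1-2p)\xi$ lies in $[0,1]$. Output $1$ with this probability.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $B=B_\delta(1+\CG^+(f)/K)$.

\emph{Cost of a call to $\LOC$.}
Suppose that $mq=\cO(K)$, and that each $\one\{c_i\ge t\}$ is a comparison, an input bit, or a known constant. Let $n$ be the least odd integer with $e^{-nD/4}\le2^{-16}$, so that $n=\cO(1/(1-H(p)))$. Answer each query by a majority of $n$ repetitions, simulating the noise for known constants. The resulting error $\eta$ satisfies $\log(1/\eta)\ge nD/4$. So Theorem~\ref{thm:locate}, with error $\delta/10$, uses $\cO(nKR)=\cO(B)$ original queries. Taking $c_i=x_i+1$, $m=2$ and $q=K$ proves the claim about bits.

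\emph{Small $K$ or small $\delta$.}
Without noise, $\MM_f$ takes $\cO(K)$ comparisons. Keep a set of candidates of consecutive ranks, split it at its median in linear time \citep{bfprt73}, and use \eqref{eq:level} to decide which half contains $i^*$. Protecting each comparison by Lemma~\ref{lem:rep}, and stopping at the noiseless budget, gives fixed length $\cO(B_\delta(K))$. This is $\cO(B)$ if $\delta<1/K$ or $K$ is bounded.

Assume from now on that $\delta\ge1/K$ and that $K$ exceeds a large absolute constant. Put $k=\lceil K^{1/6}\rceil$ and $q=2k^2$. Each step below is analyzed on the event that the earlier ones succeeded.

\emph{Step 1: pivots.}
As in sampling algorithms for selection \citep{fr75}, put each element in a sample independently with probability $1/k$. By Chernoff bounds, the sample has at most $2K/k$ elements and every $q$ consecutive ranks contain at least $k$ of them, except with probability $e^{-K/(3k)}+Ke^{-k/4}\le\delta/10$. Halt if the sample is larger.

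Merge-sort the sample, with error $K^{-3}$ per comparison. This fails with probability at most $\delta/10$ and costs $\cO(K^{5/6}\log^2K/(1-H(p)))=\cO(B)$. Take every $k$-th sampled element as a pivot. The pivots cut the elements into at most $2K/k^2+1$ cells, with each pivot placed at the bottom of its cell. Apart from its pivot, a cell contains fewer than $k$ sampled elements, so it has at most $q$ elements.

\emph{Step 2: the cell of $i^*$.}
Let $c_i$ be the number of the cell of $X_i$, counted upward from $1$. Round the number of cells up to a power of two $m\ge2$. Then $mq=\cO(K)$, and $\one\{c_i\ge t\}$ is a comparison with a pivot or a known constant. As $c_i$ is a nondecreasing function of $X_i$, we have $\hat f(c)=c_{i^*}$. One call to $\LOC$ finds this cell with error at most $\delta/10$.

\emph{Step 3: candidates.}
Start with all elements. In round $j=1,\dots,\lceil\log_2K\rceil+1$, test each surviving element for membership in the cell, with error at most $\alpha_j=4^{-j}\delta/10$, by comparing it with the bounding pivots. Drop the elements that fail. Halt if more than $q+K2^{-j}$ survive.

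The element $i^*$ is dropped with probability at most $\sum_j\alpha_j\le\delta/10$. By Markov's inequality, more than $K2^{-j}$ elements outside the cell survive round $j$ with probability at most $2^j\alpha_j$, and these probabilities sum to at most $\delta/10$. Otherwise there is no halt, and the final survivors lie in the cell and include $i^*$. The cost is always at most
\[
\sum_j(q+K2^{1-j})\cdot\cO\Big(1+\frac{j+\log(1/\delta)}D\Big)=\cO(B).
\]

\emph{Step 4: the answer.}
Sort the survivors as in Step 1, with error at most $\delta/10$, and call their values $Q_1<\dots<Q_\ell$, where $\ell\le q$. Round $\ell$ up to a power of two $m\ge2$. Set $c_i=m+1$ if $X_i>Q_\ell$, and $c_i=|\{j:Q_j\le X_i\}|$ otherwise. Again $\one\{c_i\ge t\}$ is a comparison or a known constant. Only elements of the cell have levels in $[m]$, and $mq\le2q^2=\cO(K)$. Moreover, $\hat f(c)$ is the index $j$ with $Q_j=X_{i^*}$. A second call to $\LOC$ finds it with error at most $\delta/10$.

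The failure probabilities add up to at most $7\delta/10$. Each step has a budget of $\cO(B)$ that holds whether or not the earlier steps succeeded.
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Part 1.}
The upper bound is Corollary~\ref{cor}. Majority has monotone formulas of polynomial size \citep{val84}. So there is a constant $\gamma\ge1$ such that, for all odd $k$, the majority of $k$ bits has a monotone formula with at most $k^{\gamma+1}$ leaves. Take the largest odd $k$ with $k^\gamma\le L/K$. Let $f$ be the AND of $\lfloor K/k\rfloor$ majorities on disjoint blocks of size $k$. It has a monotone formula with at most $L$ leaves.

Fix the unused variables to $0$. Let $A$ consist of the inputs with $(k+1)/2$ ones in every block, and let $A'$ consist of the inputs obtained from these by deleting a single one. Lemma~\ref{lem:glx} applies with $d\ge K/4$ and $d'=(k+1)/2$. So $f$ needs $\Omega(K\log(2L/K))$ bit queries.

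Given bits $x$, put $X_i=x_i+i/(2K)$. Each comparison depends on two bits and can be simulated by Lemma~\ref{lem:sim}. Also $x_{i^*}=f(x)$. Run an algorithm for $\MM_f$, read the bit it selects with error $1/100$, and take the majority of three such runs. This computes $f$ with error below $1/3$, so the lower bound transfers.

\emph{Part 2.}
Let $r=\lfloor\frac12\log_2K\rfloor$ and $m=2^r$. Use $m$ variables $y$ and $r$ blocks $z^0,\dots,z^{r-1}$, each of $\lfloor(K-m)/r\rfloor$ variables. Any remaining variables are unused. With $|y|$ the Hamming weight, define
\[
N(z)=\sum_{j=0}^{r-1}2^j\,\mathsf{OR}(z^j),\qquad f(y,z)=\one\{|y|+N(z)\ge m\}.
\]

To compute $f$ from bits, first learn $y$ with error $1/6$, using $\cO(m\log m)=\cO(K)$ queries. It remains to compare $N(z)$ with a known integer. Comparing binary digits from the top expresses this as a constant or as a monotone formula that reads each variable at most once. Theorem~\ref{thm:main} evaluates it with error $1/6$ and $\cO(K)$ queries.

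For the upper bound on comparisons, we show that $\CG^+(f)\le4rK$. A $1$-input spreads half its mass uniformly over the ones of $y$, and half over a set containing a single one from each nonzero block. A $0$-input spreads half its mass uniformly over the zeros of $y$, and half over the variables of its zero blocks. If one of the two sets is empty, the other gets all the mass. Let $f(y,z)=1$ and $f(y',z')=0$. If $|y|>|y'|$, the inner product is at least $1/(4m^2)\ge1/(4K)$. Otherwise $N(z)>N(z')$, so some block is nonzero in $z$ and zero in $z'$, and the inner product is at least $1/(4rK)$. Theorem~\ref{thm:main} now gives $\cO(K\log\log K)$.

For the lower bound, give the $y$-elements known values $1<Y_1<\dots<Y_m<2$. Give a $z$-element with index $i$ the value $3z_i+i/(2K)$, and give the unused elements distinct negative values. By \eqref{eq:level}, $\hat f=Y_{N(z)+1}$. By Lemma~\ref{lem:sim}, an algorithm for $\MM_f$ therefore yields $N(z)$ from noisy bits at constant overhead. In particular, it decides whether at least $\ell=\lceil r/2\rceil$ blocks are nonzero.

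Apply Lemma~\ref{lem:glx} to this last function. Let $A$ and $A'$ be the inputs with exactly $\ell-1$ and $\ell$ ones, respectively, all in different blocks. Then $d=\Omega(K)$ and $d'=\ell$, which gives $\Omega(K\log\log K)$.
\end{proof}

\section{Proofs for Theorems~\ref{thm:bits} and~\ref{thm:var}}\label{app:var}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $\Gamma=\CG(g)$, with optimal vectors $\pi_x$, and let $T^*$ be the stated bound. We first fix a prior $\mu$ of full support for the cost and a prior $\mu'$ for the error. For a history $v$, define
\[
\nu(x)=(\mu(x)+\mu'(x))\frac{\mathbb P_x(v)}{\mathbb P_\mu(v)},\qquad
A_i^b=\sum_{x:\,x_i=b}\nu(x)\pi_x(i),\qquad Z_i=\sqrt{A_i^0A_i^1}.
\]
Under $\mathbb P_\mu$, each $\nu(x)$ is a martingale. Initially $\sum_iZ_i\le\frac12\sum_x\nu(x)=1$. The masses $\nu_b=\nu(g^{-1}(b))$ always satisfy
\[
\nu_0+\nu_1\ge1,\qquad\nu_0\nu_1\le\Gamma\sum_iZ_i^2 .
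\]
Set $\tau^2=\delta/(4\Gamma K)$. The algorithm queries a coordinate with $Z_i>\tau$ as long as there is one, and then outputs the value with the larger mass.

\emph{Cost.}
Let $\theta=\tau\sqrt{p/(1-p)}$. Define $\phi(z)=2z/\theta$ for $z\le\theta$, and $\phi(z)=2+2\log(z/\theta)$ for $z\ge\theta$. This function is nonnegative, increasing and concave, so each $\phi(Z_j)$ is a supermartingale.

Suppose that $i$ is queried, and the answer received has conditional probability $P\in[p,1-p]$. Then $Z_i$ is multiplied by $\sqrt{p(1-p)}/P$ and stays above $\theta$. The conditional expected change in $\phi(Z_i)$ is therefore
\[
\log(p(1-p))+2\,\mathbb E\log(1/P)=-D+2I(x;\text{answer}\mid v),
\]
with mutual information in nats. By the chain rule, the information terms have expected sum at most $K\log2$. Sum over the first $n$ queries and let $n\to\infty$. Using Jensen's inequality at the root, the number $T$ of queries satisfies
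\[
D\,\mathbb E_\mu T\le K\phi(1/K)+2K\log2\le K\Big(\log_+\frac\Gamma{K\delta}+2+4\log2+\log\frac{1-p}p\Big).
\]
Since $2+4\log2<5$, this bounds $\mathbb E_\mu T$ by a number $T'<T^*$ that does not depend on the priors. As $\mu$ has full support, the expected cost is finite on every input.

\emph{Error.}
At termination, $\min(\nu_0,\nu_1)\le2\nu_0\nu_1\le2\Gamma K\tau^2=\delta/2$. The error under $\mu'$ is at most $\mathbb E_\mu\min(\nu_0,\nu_1)\le\delta/2$.

\emph{Removing the priors.}
Consider the vectors $(\mathrm{cost}_x,\mathrm{err}_x)_x$ of all randomized algorithms with finite expected costs. They form a convex set. Suppose that it misses the open orthant where all $\mathrm{cost}_x<T^*$ and all $\mathrm{err}_x<\delta$. Then a separating hyperplane gives nonnegative vectors $\alpha,\beta$, not both zero, such that every such algorithm has
\[
\sum_x\alpha_x\,\mathrm{cost}_x+\sum_x\beta_x\,\mathrm{err}_x\ge T^*\|\alpha\|_1+\delta\|\beta\|_1 .
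\]
Take $\mu'$ proportional to $\beta$. Take $\mu$ to be $\alpha/\|\alpha\|_1$ mixed with the uniform distribution, where the latter has a positive weight below $1-T'/T^*$. If either vector is zero, use the uniform prior in its place. The algorithm above violates the displayed inequality, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $\Gamma=\CG^+(f)$, with optimal vectors $\pi$. For an index $r$, write $x^{r\to b}$ for $x$ with coordinate $r$ set to $b$, and define
\[
g_r(x)=f(x^{r\to1})\wedge\neg f(x^{r\to0}).
\]
For the bits $x_i=\one\{X_i>X_r\}$, \eqref{eq:level} shows that $g_r(x)=1$ exactly when $r=i^*$.

If $g_r$ is constant, it needs no queries. Otherwise $\CG(g_r)\le2\Gamma$, by the following strategy. A $1$-input $x$ uses $\frac12(\pi_{x^{r\to1}}+\pi_{x^{r\to0}})$. A $0$-input $y$ uses $\pi_{y^{r\to1}}$ if $f(y^{r\to1})=0$. If not, then $f(y^{r\to0})=1$ and it uses $\pi_{y^{r\to0}}$. In both cases its vector vanishes at $r$, and it wins with probability at least $1/\Gamma$ against one of the two components used by $x$.

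Now run Theorem~\ref{thm:main} with error $\epsilon=1/\log(9/\delta)$ to get a candidate $r$. Evaluate $g_r$ by Theorem~\ref{thm:bits} with error $\delta/2$. Output $r$ if the result is $1$, and otherwise run Theorem~\ref{thm:main} with error $\delta/2$. The total error is at most $\delta$. With $a=1+\Gamma/K$, the expected cost is at most
\[
\cO(B_\epsilon(a))+\frac KD\Big(\log\frac{4a}\delta+5\Big)+\frac K{1-2p}+\Big(\epsilon+\frac\delta2\Big)\cO(B_{\delta/2}(a)).
\]
Since $(\epsilon+\delta/2)\log(2/\delta)=\cO(1)$, Lemma~\ref{lem:rep} gives the stated bound.
\end{proof}

\end{document}
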